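\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\tilde{\eps}}
\newcommand{\trho}{\tilde{\rho}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Run}{\textsc{Run}}
\newcommand{\Select}{\textsc{Select}}

\title{Lossless Ex-Post Accounting for Private Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private selection lets an analyst run many differentially private (DP) mechanisms and pay only for the output that is released. \citet{GKK25} showed that this is possible even when the mechanisms have different budgets: releasing one run of an $\eps$-DP mechanism costs about $2\eps$, ex post.

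We show that under zero-concentrated DP (zCDP) the overhead disappears, and that this holds far beyond the choice of a single winner. An analyst may adaptively add runs of pure-DP mechanisms, with arbitrary budgets, to a hidden pool, and may query the pool any number of times with \emph{local} selection rules. These include the maximum, the top $k$, the Pareto front and the support of an optimal ensemble. The whole interaction is ex-post $(\rho'+\frac12\sum_x\eps_x^2)$-zCDP, where the sum is over the distinct runs released and $\rho'>0$ is an arbitrary constant that is paid once. Apart from $\rho'$, this is the standard cost of executing the released runs and nothing else.

The theorem is tight in two ways. Its R\'enyi charge per released run is exactly optimal, at every order and every budget. Moreover, among rules that choose the best subset under an arbitrary joint score, the local rules are the only ones for which it holds.
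\end{abstract}

\section{Introduction}

A private data analysis usually computes much more than it publishes. Many models are trained and a few are deployed; many statistics are tested and a few are reported. Under differential privacy (DP)~\citep{DMNS06}, composition theorems charge for all of these computations. The standard bound states that mechanisms that are $\eps_1$-DP, \dots, $\eps_d$-DP are together $\frac12\sum_i\eps_i^2$-zCDP~\citep{BS16}. This paper asks when the sum can be restricted to the published results, although these were chosen by looking at all the others.

\paragraph{Ex-Post Privacy.}
Such a bound depends on the output, so it is an \emph{ex-post} guarantee in the sense of \citet{WRLWN19}. Their motivation was to find the smallest budget at which a result is accurate enough. For Laplace and Gaussian noise this search is lossless, since one pays only for the last estimate~\citep{WRLWN19,WRWR22}. For Gaussian noise the charges also compose like zCDP parameters~\citep{RSWR23,RKH26}. These results rely on the additive form of the noise.

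\paragraph{Selecting One Winner.}
For arbitrary $\eps$-DP mechanisms, one can release the best of a random number of runs at a cost close to $2\eps$~\citep{LT19,PT22,CLNSS23}. \citet{GKK25} extended this to different budgets. Their algorithm pays $2\eps_i+\eps'$ when the winner comes from the $i$th mechanism, whatever the budgets of the losers. The factor $2$ is necessary under pure DP~\citep{LT19}, and the standard conversion to zCDP turns it into a factor $4$. \citet{GKK25} left a zCDP version of their result open.

\paragraph{Selecting Many Winners.}
The target-charging technique of \citet{CL23} handles many releases with advanced composition. For small $\eps$ it charges about $2$ times $\eps^2/2$ for each release if the decision to release is made immediately. If the decision can be revised, as in top-$k$ selection, the factor is about $8$. There is also a failure probability that is small only when there are many releases. \citet{LCC26} recently combined the technique with privacy filters. Both works assume that all target-charged mechanisms have the same budget.

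These analyses find the winners one at a time. Yet the members of an optimal ensemble, for example, are determined jointly. One can treat each set of $m$ runs as a single candidate, but this costs $2m\eps$ and gives up advanced composition.

\subsection{Our Contributions}

We identify the selection rules for which nothing at all needs to be lost.

\begin{definition}[Local Rule]\label{def:local}
A \emph{rule} on a finite set $U$ is a map $\cB$ that assigns to each $X\subseteq U$ a subset $\cB(X)\subseteq X$. It is \emph{local} if, for all $W\subseteq X\subseteq U$,
\[
\cB(X)=W\quad\Longleftrightarrow\quad \cB(W)=W\ \text{ and }\ \cB(W\cup\{x\})=W\ \text{ for every }x\in X\setminus W.
\]
\end{definition}

In words, a set of winners beats all its challengers together exactly when it beats each of them separately.

Our algorithm keeps a hidden pool of runs. The analyst adaptively adds mechanisms to the pool and applies local rules to it. Our main result (Theorem~\ref{thm:main}) is that the transcript is ex-post $\trho$-zCDP with
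\begin{equation}\label{eq:intro}
\trho\;=\;\rho'+\frac12\sum_{x\text{ released}}\eps_x^2 .
\end{equation}
Here $\eps_x$ is the budget of the mechanism that produced $x$, and $\rho'>0$ is a free parameter that trades off against the number of runs. The bound does not depend on the number of hidden runs, on their budgets, or on the number of selections. A selection that returns nothing, or returns only runs that were released before, is free.

For a single winner, \eqref{eq:intro} gives a zCDP version of the theorem of \citet{GKK25} for pure-DP candidates, with the factor $4$ replaced by $1$. For many winners, it gives target charging with no overhead, no failure probability and arbitrary budgets. It also covers rules that cannot be evaluated one winner at a time without releasing polynomially more runs (Proposition~\ref{prop:sep}).

We prove two converses. First, our R\'enyi charge per released run is the smallest possible at every order and budget (Theorem~\ref{thm:price}). It tends to $2\eps$ as the order grows, in agreement with the pure-DP lower bound. Second, consider any rule that returns the best subset of the pool under some joint score. If the rule is not local, then \eqref{eq:intro} fails for it, even with $\rho'$ replaced by an arbitrary constant (Theorem~\ref{thm:converse}).

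The guarantee is lossless for pure-DP candidates only. Mechanisms such as DP-SGD are covered through their $(\eps,\delta)$-DP guarantees (Corollary~\ref{cor:approx}), which loses a logarithmic factor relative to their own zCDP parameter.

Our proof compares the executions on two neighboring datasets with a third, \emph{virtual} execution, whose sampling rates are extrapolated linearly from the two real ones. The only global fact we use is that the probabilities of the virtual transcripts sum to one. For this reason the winners need not be discoverable in any order.

Several ingredients come from earlier work. A shared hidden variable that controls the number of runs is due to \citet{CLNSS23}, and its budget-dependent form is due to \citet{GKK25}. Poisson repetition appears in \citet{PT22} and, with a randomly perturbed rate, in \citet{CHU26}. \citet{ZW20} use a Gaussian threshold in the sparse vector technique. Local rules are known in geometric optimization as nondegenerate violator spaces, or hypercube partitions~\citep{GMRS08,BG11}. Related likelihood identities are used for stopping sets and hulls of Poisson processes~\citep{Zuy99,LM25}.

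\section{Preliminaries}\label{sec:prelim}

We write $D\sim D'$ for neighboring datasets. Base mechanisms have outputs in a finite set $\cO$, whose size plays no role in our bounds. A mechanism $\cM$ is $(\eps,\delta)$-DP if $\Pr[\cM(D)\in T]\le e^\eps\Pr[\cM(D')\in T]+\delta$ for all $T$ and all $D\sim D'$. It is $\eps$-DP if $\delta=0$. Throughout, $\alpha>1$ is a R\'enyi order and
\[a:=\alpha-1.\]
We interpret $p^\alpha(p')^{-a}$ as $0$ when $p=0$.

\paragraph{Ex-Post DP.}
Let $\cA,\cA'$ denote the output distributions of a mechanism on $D,D'$.

\begin{definition}[Ex-post RDP and zCDP, \citep{GKK25,RKH26}]
A mechanism is \emph{ex-post $(\alpha,\teps)$-RDP} if, for all $D\sim D'$,
\[
\sum_y \cA(y)^\alpha\cA'(y)^{-a}e^{-a\teps(y)}\le1 .
\]
It is \emph{ex-post $\trho$-zCDP} if it is ex-post $(\alpha,\alpha\trho)$-RDP for every $\alpha>1$.
\end{definition}

If the charge is bounded by a constant, these notions imply ordinary RDP~\citep{Mir17} and zCDP with that constant. By Markov's inequality, ex-post $(\alpha,\teps)$-RDP implies that, for every set $T$ and every $\delta\in(0,1)$,
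\begin{equation}\label{eq:toapprox}
\cA(T)\le\sum_{y\in T}e^{\teps(y)+\log(1/\delta)/a}\cA'(y)+\delta .
\end{equation}
This is called ex-post $(\teps+\log(1/\delta)/a,\delta)$-DP. By Jensen's inequality and $\alpha\downarrow1$, ex-post $\trho$-zCDP implies
\begin{equation}\label{eq:kl}
\mathrm{KL}(\cA\,\|\,\cA')\le\E_{y\sim\cA}[\trho(y)].
\end{equation}

\paragraph{Interactive Selection Problem.}
A system holds $D$ and a hidden set $S$, the \emph{pool}, which is initially empty. An analyst adaptively issues a bounded number of operations of two kinds.
\begin{itemize}
\item The $i$th \Run{} operation specifies an $\eps_i$-DP mechanism $\cM_i$, with $\eps_i>0$. The system chooses a number $N_i$, executes $\cM_i(D)$ independently $N_i$ times, and adds $(o,i)$ to $S$ for each output $o$. Nothing is returned.
\item A \Select{} operation specifies a rule $\cB$ on $\cO\times[i]$, where $i$ is the number of \Run{} operations so far. The system returns $\cB(S)$ and leaves $S$ unchanged.
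\end{itemize}
The transcript $y$ is the sequence of answers, and $R(y)$ is their union. For $x=(o,i)$ we write $\eps_x=\eps_i$. In upper bounds we assume that the analyst is deterministic, since a randomized analyst is handled by conditioning on its coins. There are then finitely many possible transcripts, and each one determines all the operations issued.

\paragraph{Examples of Local Rules.}
Given a total order on $U$ and a target set $T\subseteq U$, the rule that returns the $k$ largest elements of $X\cap T$ (all of them, if there are fewer) is local. This covers the maximum, the top $k$, and the first $k$ runs that pass a test. The rule that returns the maximal elements of a partial order is also local. An example is the Pareto front of accuracy against privacy budget.

For a rule whose winners are determined jointly, let $v(x)\in\R^k$ be a vector computed from the run $x$, such as its predictions on public validation data. Given a differentiable convex function $f$ and costs $c\in\R^U$, minimize
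\begin{equation}\label{eq:ensemble}
f\Big(\sum_{x\in X}\theta_xv(x)\Big)+\sum_{x\in X}\theta_xc_x
\end{equation}
over probability vectors $\theta$ on $X$. Let $\cB(X)$ be the support of the minimizer, with $\cB(\emptyset)=\emptyset$. The optimal value is concave in $c$, hence differentiable almost everywhere. So for almost every $c$ the minimizer is unique for all nonempty $X$. It then has at most $k+1$ nonzero entries, since otherwise it could be moved in two opposite directions without changing $\sum\theta_xv(x)$ or $\sum\theta_x$. The rule is local because a probability vector is optimal exactly when, for each $x$ separately, moving weight towards $x$ does not help.

\paragraph{Probability Notation.}
We write $\mathrm{Poi}(\lambda)$ for the Poisson distribution with mean $\lambda$. If $\mathrm{Poi}(\lambda)$ independent samples are drawn from a distribution $Q$, then each value $o$ appears with probability $1-e^{-\lambda Q(o)}$, independently of the other values. We use H\"older's inequality in the form
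\begin{equation}\label{eq:holder}
\Big(\int f\Big)^\alpha\Big(\int g\Big)^{-a}\le\int f^\alpha g^{-a}\qquad(f,g\ge0).
\end{equation}

\section{Warm-Up: Selection without Repetition}

We begin with the system that executes each mechanism exactly once. Its analysis introduces the virtual execution, and shows what the main algorithm has to repair.

\subsection{What a Transcript Reveals}

Locality is used only through the following lemma. A transcript says that certain elements are in the pool and certain others are not, and it says nothing more.

\begin{lemma}\label{lem:product}
Suppose that the analyst uses only local rules. Let $y$ be a transcript that arises from some pool, and let $d$ be the number of \Run{} operations issued along $y$. There is a set $F(y)\subseteq\cO\times[d]$, disjoint from $R(y)$, with the following property. For every $S\subseteq\cO\times[d]$, adding $S\cap(\cO\times\{i\})$ to the pool at the $i$th \Run{} produces the transcript $y$ if and only if
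\[R(y)\subseteq S\qquad\text{and}\qquad F(y)\cap S=\emptyset.\]
\end{lemma}

\begin{proof}
Write $y=(W_1,W_2,\dots)$. Let $\cB_t$ be the $t$th rule issued along $y$, and let $U_t$ be its ground set. Since $y$ arises from some pool, locality gives $\cB_t(W_t)=W_t$. Define
\[F_t=\{x\in U_t\setminus W_t:\ \cB_t(W_t\cup\{x\})\ne W_t\},\qquad F(y)=\bigcup_tF_t.\]
If the first $t-1$ answers agree with $y$, then the next answer is $\cB_t(S\cap U_t)$. By locality, it equals $W_t$ if and only if $W_t\subseteq S$ and $F_t\cap S=\emptyset$. Induction on $t$ gives the equivalence. The sets $R(y)$ and $F(y)$ are disjoint because some $S$ satisfies both conditions.
\end{proof}

\subsection{One Run per Mechanism}

Let $Q_i,Q_i'$ be the output distributions of $\cM_i$ on $D,D'$. If $\alpha\eps_i$ is small, then $\alpha Q_i-aQ_i'$ is again a probability distribution. The virtual execution samples from it, and occasionally drops the run. The real system does no dropping.

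\begin{theorem}[Ex-post RDP without Repetition]\label{thm:oneshot}
Suppose that all rules are local and that $N_i=1$ and $\alpha\eps_i\le1/4$ for all $i$. Then the transcript is ex-post $(\alpha,\teps)$-RDP with
\[
\teps(y)=\sum_{(o,i)\in R(y)}\frac1a\log\frac{1+\gamma_i}{1-\gamma_i},
\qquad
\gamma_i=\frac{\alpha a\,(e^{\eps_i}-1)^2\,e^{(\alpha+1)\eps_i}}{2\,(1-a(e^{\eps_i}-1))}.
\]
Each summand is $(1+O(\alpha\eps_i))\,\alpha\eps_i^2$.
\end{theorem}

\begin{proof}
Fix $D\sim D'$. We first consider one mechanism and omit its index. Put $\eta=e^\eps-1$. The assumption gives $a\eta<0.3$ and $\gamma<0.1$. The function $h(q)=q^{-a}-(\alpha-aq)$ satisfies $h(1)=h'(1)=0$. On $[e^{-\eps},e^\eps]$ we have $h''\le\alpha ae^{(\alpha+1)\eps}$, $|1-q|\le\eta$ and $\alpha-aq\ge1-a\eta$. Taylor's theorem therefore gives
\begin{equation}\label{eq:taylor}
h(q)\le\gamma\,(\alpha-ar)\,\frac{|1-q|}{\eta}\qquad\text{for all }q,r\in[e^{-\eps},e^\eps].
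\end{equation}
Let $Q^*=\alpha Q-aQ'$, which is a probability distribution. In the virtual execution, a \Run{} adds nothing with probability $\gamma$, and otherwise adds one sample from $Q^*$. Let $\cA^*$ be the resulting distribution of transcripts.

Fix $y$ with $\cA(y)>0$. By Lemma~\ref{lem:product}, each of $\cA(y),\cA'(y),\cA^*(y)$ is a product with one factor for each \Run{}. If the run was released with value $o$, the three factors are $Q(o)$, $Q'(o)$ and $(1-\gamma)Q^*(o)$. Taking $q=r=Q'(o)/Q(o)$ in \eqref{eq:taylor} gives
\[Q(o)^\alpha Q'(o)^{-a}\le(1+\gamma)Q^*(o).\]
If the run was not released, let $T\subseteq\cO$ be the set of values that $F(y)$ forbids for it. The three factors are $Q(T^c)$, $Q'(T^c)$ and $Q^*(T^c)+\gamma Q^*(T)$. They all equal $1$ if $Q(T)=0$. Otherwise put $q=Q'(T^c)/Q(T^c)$ and $r=Q'(T)/Q(T)$. Since $Q(T^c)|1-q|=Q(T)|1-r|\le\eta Q(T)$, inequality \eqref{eq:taylor} gives
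\[
Q(T^c)^\alpha Q'(T^c)^{-a}=Q^*(T^c)+Q(T^c)h(q)\le Q^*(T^c)+\gamma Q^*(T).
\]
Multiplying over the runs yields $\cA(y)^\alpha\cA'(y)^{-a}e^{-a\teps(y)}\le\cA^*(y)$. Summing over $y$ completes the proof.
\end{proof}

The charge is about twice the target $\alpha\eps^2/2$, and this factor is inherent in the system. If each mechanism is randomized response and the analyst releases the runs equal to $1$, then the transcript determines every run while only about half are released. In addition, Theorem~\ref{thm:oneshot} restricts $\alpha$ in terms of the budgets of the losers. The next section removes both defects.

\section{Lossless Ex-Post Selection}\label{sec:main}

Algorithm~\ref{alg:main} makes two changes. It executes each mechanism a Poisson number of times, so that the presence of one output says nothing about the presence of another. It also perturbs the Poisson rates by a hidden Gaussian process. The proof will shift this process by an amount that depends on the budget. We index it by $\log\eps$ so that one payment covers the shifts at all budgets.

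\begin{algorithm}[ht]
\caption{Interactive Selection from a Hidden Pool}\label{alg:main}
\begin{algorithmic}
\item[\textbf{Parameters:}] Additional privacy budget $\rho'>0$ and reference budget $\eps_0>0$.
\REQUIRE Dataset $D$.
\STATE Sample $G\sim\mathcal N(0,1)$ and an independent two-sided standard Brownian motion $\mathsf{BM}$
\STATE Define $Z(\eps)=\big(G+\mathsf{BM}(\log(\eps/\eps_0))\big)/\sqrt{\rho'}$ \hfill\COMMENT{sampled lazily, never revealed}
\STATE $S\gets\emptyset$
\FOR{each operation of the analyst}
\IF{it is $\Run(\cM_i,\eps_i,\tau_i)$, with a rate $\tau_i>0$}
\STATE Sample $N_i\sim\mathrm{Poi}\big(\tau_ie^{-\eps_iZ(\eps_i)}\big)$
\STATE Execute $\cM_i(D)$ independently $N_i$ times and add $(o,i)$ to $S$ for each output $o$
\ELSIF{it is $\Select(\cB)$}
\STATE Output $\cB(S)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

To state the guarantee, let $\Lambda(x)=\log(\sinh(x)/x)$ and define
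\begin{equation}\label{eq:psi}
\psi_\alpha(\eps)=\frac{\alpha\Lambda(\alpha\eps)-a\Lambda(a\eps)-\Lambda(\eps)}{a}.
\end{equation}
We have $\psi_\alpha(\eps)\sim\alpha\eps^2/2$ as $\eps\to0$, and $\psi_\alpha(\eps)\to2\eps$ as $\alpha\to\infty$.

\begin{theorem}[Lossless Ex-post Selection]\label{thm:main}
Suppose that each $\cM_i$ is $\eps_i$-DP and that all rules are local. For every $\alpha>1$, the transcript of Algorithm~\ref{alg:main} is ex-post $(\alpha,\teps)$-RDP with
\[
\teps(y)=\alpha\rho'+\sum_{x\in R(y)}\psi_\alpha(\eps_x).
\]
In particular, it is ex-post $\trho$-zCDP with $\trho(y)=\rho'+\frac12\sum_{x\in R(y)}\eps_x^2$.
\end{theorem}

\subsection{Pure-DP Candidates}

We first outline the proof. Given $Z$, each element is absent from the pool independently, with a probability of the form $e^{-\lambda}$. If its rates on the two datasets are $\lambda$ and $\lambda'$, we give it the virtual rate $\alpha\lambda-a\lambda'$. An absent element then costs exactly nothing. For this to make sense the virtual rate must be nonnegative, and a present element is expensive if the virtual rate is too small. We control both by shifting $Z$ on $D'$, which slides the window containing $\lambda'/\lambda$. The next lemma gives the best position for that window.

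\begin{lemma}\label{lem:chord}
Let $\kappa(\eps)=(\Lambda(\alpha\eps)-\Lambda(a\eps))/\eps$ and $q_\pm=e^{-\kappa(\eps)\eps\pm\eps}$.
\begin{enumerate}
\item[(i)] The function $\kappa$ takes values in $(0,1)$, is nondecreasing, and is $1$-Lipschitz in $\log\eps$.
\item[(ii)] For all $q\in[q_-,q_+]$ we have $q^{-a}\le e^{a\psi_\alpha(\eps)}(\alpha-aq)$, with equality at both endpoints.
\item[(iii)] Let $\xi$ be the random variable with values in $\{q_-,q_+\}$ and mean $1$. Then $\E[\xi^{-a}]=e^{a\psi_\alpha(\eps)}$, and $\psi_\alpha(\eps)\le\alpha\eps^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\Lambda$ is the cumulant generating function of the uniform distribution on $[-1,1]$. Hence $0<\Lambda'(x)<1$ and $0\le\Lambda''(x)\le1$ for $x>0$. Also $\Lambda''(x)=x^{-2}-\sinh^{-2}x\le x^{-2}$, so $x\Lambda''(x)\le1$. The claims follow from
\[
\kappa(\eps)=\int_a^{a+1}\Lambda'(s\eps)\,ds,\qquad
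\frac{d\kappa}{d\log\eps}=\int_a^{a+1}s\eps\,\Lambda''(s\eps)\,ds .
\]

(ii) By definition, $q_\pm=e^{\pm\eps}\frac{\alpha\sinh(a\eps)}{a\sinh(\alpha\eps)}$. The identity $\sinh(\alpha\eps)-e^{\pm\eps}\sinh(a\eps)=e^{\mp a\eps}\sinh\eps$ gives
\[
\alpha-aq_\pm=e^{\mp a\eps+\Lambda(\eps)-\Lambda(\alpha\eps)},\qquad\text{while}\qquad
q_\pm^{-a}=e^{\mp a\eps+a\Lambda(\alpha\eps)-a\Lambda(a\eps)} .
\]
This proves equality at the endpoints. The inequality between them follows from the convexity of $q^{-a}$.

(iii) By (i) we have $q_-<1<q_+$, so $\xi$ exists. By (ii), $\E[\xi^{-a}]=e^{a\psi_\alpha(\eps)}(\alpha-a)=e^{a\psi_\alpha(\eps)}$. Let $K(s)=\log\E[\xi^{-s}]$. Then $K''(s)$ is the variance of a random variable whose range has length $2\eps$, so $K''\le\eps^2$. Thus $K(s)-\eps^2s(s+1)/2$ is concave. It vanishes at $s=-1$ and $s=0$, and is therefore nonpositive at $s=a$.
\end{proof}

The function $\psi_\alpha(\eps)$ is the worst-case R\'enyi curve of a mechanism with bounded range $2\eps$, in the sense of \citet{DR19}; see \citet{HM25}. The inequality in (iii) is the zCDP bound of \citet{CR21} for such mechanisms.

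\begin{lemma}\label{lem:coordinate}
Let $\lambda\ge0$ and $q_-\lambda\le\lambda'\le q_+\lambda$, and put $\lambda^*=\alpha\lambda-a\lambda'$. Then $\lambda^*\ge0$,
\[
(e^{-\lambda})^\alpha(e^{-\lambda'})^{-a}=e^{-\lambda^*},\qquad\text{and}\qquad
(1-e^{-\lambda})^\alpha(1-e^{-\lambda'})^{-a}\le e^{a\psi_\alpha(\eps)}(1-e^{-\lambda^*}).
\]
\end{lemma}

\begin{proof}
The equality is immediate, as is the case $\lambda=0$. For $\lambda>0$, Lemma~\ref{lem:chord}(ii) gives $0<\lambda^\alpha(\lambda')^{-a}\le e^{a\psi_\alpha(\eps)}\lambda^*$. Writing $1-e^{-\lambda}=\int_0^1\lambda e^{-\lambda u}\,du$ and applying \eqref{eq:holder}, we get
\[
(1-e^{-\lambda})^\alpha(1-e^{-\lambda'})^{-a}
\le\int_0^1\lambda^\alpha(\lambda')^{-a}e^{-\lambda^*u}\,du
\le e^{a\psi_\alpha(\eps)}(1-e^{-\lambda^*}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $D\sim D'$ and $\alpha$. Only finitely many budgets occur over all possible transcripts. List them, together with $\eps_0$, as $b_1<\dots<b_L$. We regard $Z$ and $\kappa$ as vectors indexed by these budgets. Let $\cA_z,\cA'_z$ be the distributions of the transcript on $D,D'$ given $Z=z$.

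We first compare $\cA_z$ with $\cA'_{z+\kappa}$ for a fixed $z$. When the analyst issues $\Run(\cM_i,\eps_i,\tau_i)$, the elements $x=(o,i)$ enter the pool independently. In the two executions they do so with probabilities $1-e^{-\lambda_x}$ and $1-e^{-\lambda'_x}$, where
\[
\lambda_x=\tau_ie^{-\eps_iz(\eps_i)}Q_i(o),\qquad
\lambda'_x=\tau_ie^{-\eps_iz(\eps_i)-\eps_i\kappa(\eps_i)}Q'_i(o).
\]
Since $\cM_i$ is $\eps_i$-DP, this pair satisfies the hypothesis of Lemma~\ref{lem:coordinate} with $\eps=\eps_i$. In particular, $\lambda_x^*=\alpha\lambda_x-a\lambda_x'$ is nonnegative. Let $\cA_z^*$ be the distribution of the transcript when the same analyst interacts with a virtual system, in which each \Run{} adds its elements independently with probabilities $1-e^{-\lambda^*_x}$.

A transcript $y$ determines its operations, and hence all these rates. By Lemma~\ref{lem:product},
\[
\cA_z(y)=\prod_{x\in R(y)}(1-e^{-\lambda_x})\prod_{x\in F(y)}e^{-\lambda_x}.
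\]
The same formula holds for $\cA'_{z+\kappa}(y)$ with $\lambda'$ and for $\cA_z^*(y)$ with $\lambda^*$. Write $\Psi(y)=\sum_{x\in R(y)}\psi_\alpha(\eps_x)$. Applying Lemma~\ref{lem:coordinate} to each factor gives
\begin{equation}\label{eq:pointwise}
\cA_z(y)^\alpha\,\cA'_{z+\kappa}(y)^{-a}\le e^{a\Psi(y)}\cA^*_z(y).
\end{equation}

We now average over $z$. If $\mu$ is the density of $Z$, then $\cA(y)=\int\mu(z)\cA_z(y)\,dz$ and $\cA'(y)=\int\mu(z+\kappa)\cA'_{z+\kappa}(y)\,dz$. By \eqref{eq:holder} and \eqref{eq:pointwise},
\begin{align*}
\sum_y\cA(y)^\alpha\cA'(y)^{-a}e^{-a\Psi(y)}
&\le\int\mu(z)^\alpha\mu(z+\kappa)^{-a}\sum_y\cA_z^*(y)\,dz\\
&=\int\mu(z)^\alpha\mu(z+\kappa)^{-a}\,dz .
\end{align*}
The value $Z(\eps_0)$ and the increments $Z(b_{l+1})-Z(b_l)$ are independent Gaussians, with variances $1/\rho'$ and $\log(b_{l+1}/b_l)/\rho'$. The formula for the R\'enyi divergence of shifted Gaussians shows that the last integral equals
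\[
\exp\left(\frac{\alpha a\rho'}{2}\left[\kappa(\eps_0)^2+\sum_{l<L}\frac{(\kappa(b_{l+1})-\kappa(b_l))^2}{\log(b_{l+1}/b_l)}\right]\right).
\]
By Lemma~\ref{lem:chord}(i), the $l$th summand is at most $\kappa(b_{l+1})-\kappa(b_l)$. The bracket is therefore at most $2$, and the integral is at most $e^{\alpha a\rho'}$. This proves the RDP bound. The zCDP bound follows from Lemma~\ref{lem:chord}(iii), since the algorithm does not depend on $\alpha$.
\end{proof}

\subsection{Utility and Consequences}

The rules are evaluated exactly. So the only question about utility is whether the pool is large enough.

\begin{proposition}\label{prop:utility}
Let $s_i^2=\eps_i^2(1+|\log(\eps_i/\eps_0)|)/\rho'$. Consider an operation $\Run(\cM_i,\eps_i,\tau_i)$ that is fixed in advance. Then $\E[N_i]=\tau_ie^{s_i^2/2}$. If $\Pr[\cM_i(D)\in T]\ge p$ and
\[
\tau_i\ge\frac{\log(2/\beta)}{p}\exp\Big(s_i\sqrt{2\log(2/\beta)}\Big),
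\]
then the pool contains an element of $T\times\{i\}$ with probability at least $1-\beta$.
\end{proposition}

\begin{proof}
We have $\eps_iZ(\eps_i)\sim\mathcal N(0,s_i^2)$, which gives the mean. This variable exceeds $s_i\sqrt{2\log(2/\beta)}$ with probability at most $\beta/2$. Otherwise the number of outputs in $T$ is Poisson with mean at least $\log(2/\beta)$, and is zero with probability at most $\beta/2$.
\end{proof}

As with the parameter $\eps'$ of \citet{GKK25}, the number of runs becomes large when $\rho'$ is much smaller than some $\eps_i^2$. However, $\rho'$ is paid only once. Suppose that all budgets equal $\eps_0$ and that at most $m$ runs are released. Taking $\rho'=\sqrt m\,\eps_0^2$ gives a total charge of at most $(1+2/\sqrt m)\,m\eps_0^2/2$, and $s_i=m^{-1/4}$. Thus the privacy overhead and the perturbation of the rates vanish together.

\paragraph{Utility-First Tuning.}
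For each of a sequence of tasks, add one mechanism for every configuration and budget. Then select the run of smallest budget that passes the accuracy test, where the test is part of the mechanism if it uses private data. If task $t$ is solved at budget $\eps_{(t)}$, the total charge is $\rho'+\frac12\sum_t\eps_{(t)}^2$, and unsolved tasks cost nothing. Up to $\rho'$, this is the standard charge for an analyst who knew the winning configurations in advance.

\paragraph{Ensembles.}
Suppose that all candidates are $\eps$-DP and that the minimizer of \eqref{eq:ensemble} has $m$ members. Releasing them costs $\rho'+m\eps^2/2$, and their weights can be computed from the released runs. Treating each set of $m$ runs as one candidate gives about $2m^2\eps^2$ under the standard conversion.

\paragraph{Privacy Filters.}
Suppose that a \Select{} is refused whenever one of its possible answers would raise $\trho$ above a fixed $\rho\ge\rho'$. The filtered analyst is just another analyst, so the interaction is $\rho$-zCDP in the ordinary sense. Rules may be applied to the same pool repeatedly, without retraining and without paying again for earlier releases.

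\subsection{Approximate-DP Candidates}

The additive parameters $\delta_i$ accumulate over all executions, including the hidden ones.

\begin{corollary}\label{cor:approx}
Suppose that each $\cM_i$ is $(\eps_i,\delta_i)$-DP, that all rules are local, and that $\E[\sum_iN_i\delta_i]\le\Delta$ on every dataset. For all $\alpha>1$ and $\delta\in(0,1)$, Algorithm~\ref{alg:main} is ex-post $(\teps+\log(1/\delta)/a,\ \delta+\Delta)$-DP, with $\teps$ as in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Fix $D\sim D'$ and clip $Q_i$ pointwise to $[e^{-\eps_i}Q_i',e^{\eps_i}Q_i']$. This removes mass $\delta_+\le\delta_i$ and adds mass $\delta_-\le\delta_i$. The band contains the probability distribution $Q_i'$, so we can restore total mass $1$ within it by adding or removing $|\delta_+-\delta_-|$. The result $\tilde Q_i$ is within total variation distance $\max(\delta_+,\delta_-)\le\delta_i$ of $Q_i$.

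The proof of Theorem~\ref{thm:main} applies to the pairs $(\tilde Q_i,Q_i')$. Hence \eqref{eq:toapprox} holds for the execution that uses $\tilde Q_i$ in place of $Q_i$. Couple that execution with the real one on $D$ until they first differ. By a union bound, they differ with probability at most $\Delta$.
\end{proof}

\section{Optimality}

\subsection{The Charge per Released Run}

The lower bound uses only the simplest form of selection, which is to repeat a mechanism until it succeeds.

\begin{theorem}[Optimal Charge]\label{thm:price}
Fix $\alpha>1$, $\eps>0$ and constants $c,\psi\ge0$. Suppose that Algorithm~\ref{alg:main} is ex-post $(\alpha,\,c+\psi|R(y)|)$-RDP for every analyst who uses local rules and the single budget $\eps$. Then $\psi\ge\psi_\alpha(\eps)$.
\end{theorem}

\begin{proof}
Take two neighboring datasets $D,D'$, and let $p_\pm=\Pr[\xi=q_\pm]$ be as in Lemma~\ref{lem:chord}(iii). Let $\cM$ output the sign $\pm$ with probability $\eta p_\pm$ on $D$ and $\eta e^{\pm\eps}p_\pm$ on $D'$, and output $\perp$ otherwise. For small enough $\eta$, this mechanism is $\eps$-DP. Conditioned on not being $\perp$, its output has distribution $(p_\pm)$ on $D$ and $(q_\pm p_\pm)$ on $D'$. The R\'enyi divergence of order $\alpha$ between these two distributions is $\psi_\alpha(\eps)$.

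Append a uniform tag from $[H]$ to the output of $\cM$. The analyst issues $\Run(\cM,\eps,\tau)$ a total of $m$ times. From each, it selects the successful run with the smallest tag, breaking ties in a fixed way. As $H\to\infty$ and then $\tau\to\infty$, the selected signs converge to $m$ independent samples from the conditional distribution. The charge is at most $c+m\psi$, so post-processing and passing to the limit give $m\psi_\alpha(\eps)\le c+m\psi$. Now let $m\to\infty$.
\end{proof}

The same proof applies to any system that can return such conditional samples with arbitrarily small error.

\subsection{Locality Is Necessary}

Call a rule \emph{consistent} if $\cB(X)\subseteq Y\subseteq X$ implies $\cB(Y)=\cB(X)$. That is, removing losers does not change the winners. Every rule that returns the best subset of $X$, under an arbitrary score with fixed tie-breaking, is consistent. So is every local rule.

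Distinct runs may look identical to a rule. To allow for this, let $\cB^{(H)}$ be the following rule on $U\times[H]$: apply $\cB$ to the set of first coordinates, and return the copy of each winner that has the smallest tag. If $\cB$ is local, then so is $\cB^{(H)}$, and Theorem~\ref{thm:main} applies to it. For every other consistent rule the conclusion of that theorem is false.

\begin{theorem}[Necessity of Locality]\label{thm:converse}
Let $\cB$ be consistent and not local. There are $H\in\mathbb N$ and $\eta>0$ such that the following holds for all $\rho',\eps_0,c>0$. There is an analyst, each of whose selections applies $\cB^{(H)}$ to the outputs of one \Run{}, for whom Algorithm~\ref{alg:main} is not ex-post $\trho$-zCDP with
\[\trho(y)=c+\frac{1+\eta}{2}\sum_{x\in R(y)}\eps_x^2 .\]
\end{theorem}

We show that the winners of a non-local rule carry more Fisher information about the logarithm of the sampling rate than their expected number. We then repeat the experiment with opposite signs, so that neither $Z$ nor $c$ can absorb the excess.

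\begin{proof}
Consistency gives the forward implication in Definition~\ref{def:local}. Replace $U$ by a minimal set $X$ for which the backward implication fails. Call $W$ \emph{bad} if $\cB(W)=W$ and $\cB(W\cup\{x\})=W$ for every $x\in U$, but $\cB(U)\ne W$. A bad set exists, and every bad set has $|U\setminus W|\ge2$.

Let each element of $U\times[H]$ be present independently with probability $1-e^{-t/H}$, and let $p_t$ be the distribution of the output of $\cB^{(H)}$. An output consists of a set $W$ with $\cB(W)=W$ and tags $(u_x)_{x\in W}$. Its probability is
\[
p_t(W,u)=f_W(t)\prod_{x\in W}(1-e^{-t/H})\,e^{-t(u_x-1)/H}.
\]
Here $f_W(t)=\Pr[\cB(W\cup Y)=W]$, where $Y$ contains each element of $U\setminus W$ independently with probability $1-e^{-t}$. Let $V(W)=\{x:\cB(W\cup\{x\})\ne W\}$. Consistency and the minimality of $U$ give
\[
f_W(t)=\begin{cases}
1-(1-e^{-t})^{|U\setminus W|}&\text{if $W$ is bad,}\\
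e^{-t|V(W)|}&\text{otherwise.}
\end{cases}
\]
Write $p_t(W,u)=t^{|W|}e^{g(t)}$, where $g$ depends on $(W,u)$. The score is $\phi=t\,\partial_t\log p_t=|W|+tg'(t)$. Applying $t\,\partial_t$ twice to $\sum p_t=1$ gives $\E[\phi]=0$ and $\E[\phi^2+tg'+t^2g'']=0$. Therefore
\[
J:=\E[\phi^2]=\E|W|-t^2\,\E[g''(t)].
\]
For fixed $t$ we have $g''=(\log f_W)''+O(|U|/H^2)$. The first term is zero unless $W$ is bad. If $W$ is bad and $j=|U\setminus W|\ge2$, it equals $-j(j-1)t^{j-2}(1+O(t))$. Fix $t$ small enough that this is negative for every bad $W$. The distribution of $W$ does not depend on $H$, and it gives positive probability to bad sets. We can thus fix $H$ and $\eta>0$ such that
\begin{equation}\label{eq:excess}
J>(1+\eta)\,\E|W|.
\end{equation}
From now on $\phi$ denotes the score at this fixed $t$. It is a bounded function of the output.

Take two neighboring datasets $D,D'$. Let $\cM^\pm$ output a uniform element of $U\times[H]$ with probability $1/4$ on $D$ and $e^{\pm\eps}/4$ on $D'$. Otherwise it outputs a dummy symbol, which the rule ignores. Both mechanisms are $\eps$-DP for small $\eps$. Fix $C>0$ and let $n=\lceil C/\eps^2\rceil$. The analyst issues $\Run(\cM^+,\eps,4t)$ and $\Run(\cM^-,\eps,4t)$ $n$ times each. It applies $\cB^{(H)}$ to each of them, and receives the answers $Y^\pm_1,\dots,Y^\pm_n$.

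Given $Z$, the answers are independent. With $t'=te^{-\eps Z(\eps)}$, their distributions are $p_{t'}$ on $D$ and $p_{t'e^{\pm\eps}}$ on $D'$. Now let $\eps\to0$. The variance of $\eps Z(\eps)$ tends to zero, so $t'\to t$ in probability. The map $s\mapsto\E_{p_s}[\phi]$ is smooth, and its derivative with respect to $\log s$ at $s=t$ is $J$. By the central limit theorem for bounded triangular arrays, the statistic
\[
\frac1{\sqrt n}\sum_{i=1}^n\big(\phi(Y_i^+)-\phi(Y_i^-)\big)
\]
converges in distribution to $\mathcal N(0,2J)$ on $D$ and to $\mathcal N(2\sqrt C J,2J)$ on $D'$. Data processing and the lower semicontinuity of the KL divergence give
\[\liminf_{\eps\to0}\mathrm{KL}(\cA\,\|\,\cA')\ge CJ.\]
On the other hand, $\E_{\cA}[\trho]\to c+(1+\eta)\,C\,\E|W|$. By \eqref{eq:excess}, inequality \eqref{eq:kl} fails when $C$ is large and $\eps$ is small.
\end{proof}

The loss from a non-local rule can be as large as the number $m$ of winners. Let $\cM$ be $\eps$-DP randomized response with a uniform tag from $[H]$. Give an independent public random score to every set of $m$ outputs that share the same bit, and select the best such set in the pool. If the pool has $n_b$ elements with bit $b$, the odds that the winning bit is $1$ are $\binom{n_1}{m}/\binom{n_0}{m}$. As $H\to\infty$ and then $\tau\to\infty$, the odds tend to $e^{m\eps}$ on one dataset and $e^{-m\eps}$ on the other. The limiting KL divergence is $m\eps\tanh(m\eps/2)$, which is about $m^2\eps^2/2$ when $m\eps$ is small.

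\subsection{Selecting One Winner at a Time Is Not Enough}

A \emph{single-winner} selection specifies an ordered list and returns the first listed element that is in the pool, if there is one. Maximum selection and threshold tests have this form, and top-$k$ selection is a sequence of $k$ of them. General local rules do not reduce to such sequences without a polynomial loss.

We use two results of \citet{GPW18}; the second builds on \citet{RM99}. First, for infinitely many $k$ there is a Boolean function $f$ on $N=\mathrm{poly}(k)$ bits, with deterministic query complexity $\tilde\Omega(k^{3/2})$, whose domain can be partitioned into monochromatic subcubes that each fix at most $k$ bits. Second, replace each input of $f$ by the bit $v_u$, where Alice holds an index $u$ of $\Theta(\log N)$ bits and Bob holds a string $v$ of a suitable length $\mathrm{poly}(N)$. The deterministic communication complexity of the composed function is $\Theta(\log N)$ times the query complexity of $f$.

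\begin{proposition}\label{prop:sep}
For infinitely many $m$ there is a local rule $\cB$ with at most $m$ winners and the following property. Every deterministic analyst who determines $\cB(S)$ for all $S$ by single-winner selections releases $\tilde\Omega(m^{3/2})$ elements for some $S$.
\end{proposition}

\begin{proof}
Let $U$ be the set of input bits of the composed function, and identify an input with its set $S$ of ones. Lift each subcube of $f$ by fixing, in all possible ways, the index $u$ and the bit $v_u$ for each of its fixed coordinates. This partitions $2^U$ into monochromatic subcubes that fix at most $m=O(k\log N)$ bits each. Let $\cB(S)$ be the smallest set in the subcube containing $S$. Distinct subcubes have distinct smallest sets, so $\cB$ is local and $\cB(S)$ determines the value of the function.

Suppose that an analyst always releases at most $r$ elements. From any point of the interaction, follow the continuation in which no new element is released. It tests the unreleased elements in a fixed order. The first tested element that lies in $S$ is the next release, and it determines the interaction up to that release. Alice and Bob can find it, or learn that there is none, by each announcing their own first such element. This takes $O(\log N)$ bits. They can therefore compute the function with $O((r+1)\log N)$ bits, which gives $r=\tilde\Omega(k^{3/2})=\tilde\Omega(m^{3/2})$.
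\end{proof}

\section{Conclusion and Open Problems}

For pure-DP candidates, the zCDP cost of an interactive search is the standard cost of the runs it releases, plus one additive term. Among consistent rules, this holds exactly for the local ones.

We leave two questions open. First, what is the exact charge per released run when the candidates satisfy only RDP or zCDP? For a $\rho$-zCDP candidate with small $\rho$, Corollary~\ref{cor:approx} charges about $2\rho\log(1/\delta_i)$, and we do not claim that this is optimal. Second, a non-local rule can be made private by releasing extra runs that certify its answer through a local rule. Which natural selection problems have small certificates of this kind that can be computed efficiently?

\end{document}
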